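# How Fast Can Mixture Proportions Be Estimated? Upper and Lower Bounds for Deterministic Matrix–Vector Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly the likelihood of a mixture of $N$ given densities can be maximized by a deterministic algorithm that reads the data through $T$ matrix–vector queries. Other computation is not charged. Let $r\in[0,1/2]$ be a lower bound on the ratio of the smallest to the largest density at each observation, and let $T$ lie between a large constant times $\ln N$ and $N^{1/3}$. We prove that the best worst-case error in log-likelihood is $\Theta(\ln^2N/(rT^3))$ when $r\ge(\ln N)/T$. It is $\Theta\big((\ln N/(T\ln\ln N))^2\big)$ when $r\le1/T$, including $r=0$. For the remaining $r$, our upper and lower bounds differ by a factor $O((\ln\ln N)^2)$. In particular, no such algorithm attains the usual accelerated rate $O(\ln N/T^2)$ on all data, but that rate can be beaten when $r$ is a positive constant.

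## 1. Introduction

Suppose that $N$ densities are known and that we want the mixture of them under which a given sample is most likely. Helmbold, Schapire, Singer and Warmuth [11] compared several iterative algorithms for this problem. They proved that $T$ iterations of their exponentiated gradient update come within
$$\frac1r\sqrt{\frac{\ln N}{2T}}$$
of the maximum log-likelihood. Here $r$ bounds from below the ratio of the smallest to the largest density at each observation. For $r=0$ they proved a weaker bound, later improved in [20]. Their experiments showed further gains from larger learning rates, line searches and momentum. We ask how much such devices can gain, and how the answer depends on $r$.

Two better guarantees are known. The EM algorithm has error $O(\ln N/T)$ for every $r$ [12], [21]; see [6] for a recent account. Nesterov's accelerated method with the entropy distance [19] has error $O(\ln N/(r^2T^2))$. On the negative side, functions that are merely smooth relative to the entropy admit no acceleration in high dimension [1]. That result does not settle our question, since its hard functions are not constructed as likelihoods.

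We count products of the data matrix, and of its transpose, with vectors. These dominate the cost of an iteration of EM, exponentiated gradient or gradient projection. Let $E(N,T,r)$ be the smallest worst-case error of a deterministic algorithm making $T$ such queries. For $0\le r\le1/2$ and $C_0\ln N\le T\le N^{1/3}$, where $C_0$ is an absolute constant, we prove
$$
E(N,T,r)=
\begin{cases}
\Theta\!\left(\dfrac{\ln^2N}{r\,T^3}\right)&\text{if } r\ge\dfrac{\ln N}{T},\\[3mm]
\Theta\!\left(\dfrac{\ln^2N}{T^2(\ln\ln N)^2}\right)&\text{if } r\le\dfrac1T .
\end{cases}\tag{1}
$$
Between these ranges, the first expression is correct to within a factor $O((\ln\ln N)^2)$. Thus the assumption of [11] does not help in the worst case until $T$ is about $1/r$, and beyond that point it changes the exponent of $T$ from two to three.

One construction gives all the lower bounds. It uses the resisting oracle method of Nemirovski and Yudin [18], and reveals a chain of rank-one terms, as Kornowski and Shamir [15] do for matrix games. To keep the entries positive and obtain the dependence on $N$, we build the chain from nested sets of columns. Layers of geometrically decreasing size also occur in lower bounds for submodular maximization [3].

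The upper bounds use two algorithms. The first learns the data matrix on a growing subspace. Its closest predecessors are the algorithms of Karmarkar, O'Carroll and Sidford [13], [14], who learn low-rank models from their queries and solve matrix games to error $\tilde O(T^{-3/2})$. That idea and that exponent are theirs. We give a short argument for a convex feasibility problem that loses only one factor of $\ln N$, and apply it to the likelihood. The second algorithm modifies the accelerated entropic method of [2], [19] by periodically lowering the largest components of the gradient. The oracle complexity of the related packing and covering programs is studied in [9].

The first algorithm solves auxiliary convex programs between queries, so its guarantee concerns queries and not running time. The second performs only elementary vector operations between queries.

## 2. Definitions and Problem Statement

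Inequalities between vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $|\mathbf w|=\sum_iw_i$. On $\mathbb R^P$ we use the inner product $\langle\mathbf a,\mathbf b\rangle=\frac1P\sum_pa_pb_p$ and its norm $\|\cdot\|$. We assume $N\ge16$. All implied constants are absolute.

**Input:** A non-negative $P\times N$ matrix $X$ whose rows $\mathbf x_p$ are nonzero and satisfy $\min_ix_{p,i}\ge r\max_ix_{p,i}$.

**Goal:** Find a probability vector $\mathbf w$ with small *error* $L(\mathbf u)-L(\mathbf w)$, where
$$L(\mathbf w)=\frac1P\sum_{p=1}^P\ln(\mathbf x_p\cdot\mathbf w)$$
and $\mathbf u$ maximizes $L$ over probability vectors.

The algorithm knows $P$, $N$ and $r$, and computes with exact real numbers. A *query* is a pair $(\mathbf w,\boldsymbol\pi)\in\mathbb R^N\times\mathbb R^P$, and its answer is $(X\mathbf w,X^\top\boldsymbol\pi)$. We let $E(N,T,r)$ be the infimum, over deterministic algorithms making at most $T$ queries, of the supremum of the error over all $P$ and $X$. A likelihood, a gradient, a Hessian–vector product, or an exact search along a straight line costs $O(1)$ queries.

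For $\mathbf w\ge0$ with $X\mathbf w>0$, write
$$g_i(\mathbf w)=\frac{\partial L}{\partial w_i}=\frac1P\sum_p\frac{x_{p,i}}{\mathbf x_p\cdot\mathbf w},\qquad G(\mathbf w)=\max_ig_i(\mathbf w).$$
Then $\mathbf w\cdot\mathbf g(\mathbf w)=1$. Also, $\mathbf w'\ge c\,\mathbf w$ with $c>0$ implies $\mathbf g(\mathbf w')\le\mathbf g(\mathbf w)/c$.

It is convenient to drop the normalization constraint. Put
$$f(\mathbf w)=|\mathbf w|-L(\mathbf w),\qquad\Delta(\mathbf w)=f(\mathbf w)-f(\mathbf u),\qquad\psi(s)=s-1-\ln s .$$
The function $f$ is convex, and
$$\Delta(\mathbf w)=\psi(|\mathbf w|)+L(\mathbf u)-L(\mathbf w/|\mathbf w|).$$
Hence $\Delta(\mathbf w)$ is non-negative and bounds the error of $\mathbf w/|\mathbf w|$.

We use two distance functions. The first is
$$B(\mathbf v,\mathbf w)=f(\mathbf v)-f(\mathbf w)-\nabla f(\mathbf w)\cdot(\mathbf v-\mathbf w)=\frac1P\sum_p\psi\!\left(\frac{\mathbf x_p\cdot\mathbf v}{\mathbf x_p\cdot\mathbf w}\right).$$
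The second is the relative entropy
$$d(\mathbf v\|\mathbf w)=\sum_i\Big(v_i\ln\frac{v_i}{w_i}-v_i+w_i\Big),$$
which we also apply to scalars.

## 3. The Updates

Fix a target error $\epsilon\in(0,1]$. Let $D$ be the least integer with $D\ge4$ and $D^{D^2}\ge N/\epsilon$, and put $m=D^2$. Then
$$m=O\!\left(\frac{\ln(N/\epsilon)}{\ln\ln(N/\epsilon)}\right).$$
Both algorithms maintain a positive vector $\mathbf y$ and finally output $\mathbf y/|\mathbf y|$.

**The start vector.** Run the EM update $w_{j+1,i}=w_{j,i}\,g_i(\mathbf w_j)$ from the uniform vector $\mathbf w_1$. Let $\mathbf y_0$ be the average of $\mathbf w_1,\dots,\mathbf w_\ell$, where $\ell=\lceil\log_2N\rceil$.

**The raising update.** The procedure $\mathrm{Raise}(\mathbf y,\theta)$ lowers the gradient by adding weight. Call $i$ *active* if $g_i(\mathbf y)>1+\theta$. Set $\delta_i=\theta y_i/15$ for active $i$, and $\delta_i=0$ otherwise. Repeat the following round while some index is active.

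1. Replace $\mathbf y$ by $\mathbf y+\boldsymbol\delta$.
2. Set $\delta_i=0$ for each $i$ that is no longer active.
3. Multiply $\delta_i$ by $D$ for each active $i$ whose $g_i$ fell by at most $\theta/D$ in this round.

**The subspace update.** This procedure has query access to a $P\times N$ matrix $A$ whose columns satisfy $\|\mathbf a_i\|\le\rho$. Given a compact convex set $\mathcal K\subset\mathbb R^P$ and an integer $n\ge1$, it seeks a probability vector $\mathbf z$ with $A\mathbf z$ close to $\mathcal K$.

It maintains a subspace $V_t$, with orthogonal projection $\Pi_t$, such that $\Pi_tA$ is known. Initially $V_1=\operatorname{span}\{\mathbf 1\}$, which costs one query. Put $\alpha=(1+\ln N)/n$. With $\mathbf z$ ranging over probability vectors, define
$$\Phi_t(\mathbf z)=d(\mathbf z\|\mathbf 1/N)+\rho^{-2}\sum_iz_i\|\Pi_t\mathbf a_i\|^2,\qquad Z_t=\{\mathbf z:\Pi_tA\mathbf z\in\Pi_t\mathcal K\}.$$
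The second term of $\Phi_t$ resembles the variance correction of Hazan and Kale [10]. For $t=1,\dots,2n$, do the following.

1. If $Z_t$ is empty, stop and report *infeasible*. Otherwise let $\mathbf z_t$ minimize $\Phi_t$ over $Z_t$, and query $A\mathbf z_t$.
2. Form the compact convex set
$$\mathcal C_t=\{A\mathbf z_t+\Pi_tA(\mathbf z-\mathbf z_t)+\boldsymbol\nu:\ d(\mathbf z\|\mathbf z_t)\le\alpha,\ \boldsymbol\nu\perp V_t,\ \|\boldsymbol\nu\|\le5\alpha\rho\}.$$
3. If $\mathcal C_t$ meets $\mathcal K$, call the round a *hit*. Choose $\mathbf s_t\in\mathcal C_t\cap\mathcal K$, arising from a pair $(\mathbf z'_t,\boldsymbol\nu_t)$. Query $A\mathbf z'_t$, and obtain $V_{t+1}$ by adjoining the residual $\mathbf e_t=A\mathbf z'_t-\mathbf s_t$ to $V_t$.
4. If the sets are disjoint, obtain $V_{t+1}$ by adjoining the normal of a hyperplane that strictly separates them.
5. Use one more query to learn $\Pi_{t+1}A$.

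Return the averages $\bar{\mathbf z}$ and $\bar{\mathbf s}$ of $\mathbf z'_t$ and $\mathbf s_t$ over the $n$ hits with the smallest residuals. Lemma 3 shows that there are enough hits.

**The subspace algorithm** (for $r>0$). The outer loop is a level method, in the spirit of [16]. Start with $\mathbf y=\mathbf y_0$ and $\Gamma=1$. While $\Gamma>\epsilon$, perform the following phase. Set
$$a_{p,i}=\frac{x_{p,i}}{\mathbf x_p\cdot\mathbf y},\qquad\rho=\frac2{\sqrt r},\qquad h(\mathbf s)=\frac{|\mathbf y|-1}2+\frac1P\sum_p\ln\frac{1+s_p}2,$$
$$\mathcal K=\{\mathbf s\ge0:\|\mathbf s\|\le\rho,\ h(\mathbf s)\ge\Gamma/4\}.$$
Run the subspace update with the least $n$ such that
$$100\rho^2(1+\ln N)^2/n^3\le\Gamma/450.\tag{2}$$
Unless it reports infeasible, replace $\mathbf y$ by $\mathrm{Raise}((\mathbf y+\bar{\mathbf z})/2,\,1)$. In either case, replace $\Gamma$ by $7\Gamma/8$.

**The momentum algorithm** (for any $r\ge0$). Put
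$$\beta=\frac{\ln D}{200m},\qquad\eta_t=\beta t,\qquad\tau_t=\frac2{t+1},\qquad\sigma_t=D\tau_t.$$
Start with $\mathbf y_m=\mathbf y_0$ and $\mathbf z_m=\mathbf 1/N$. For $t=m+1,\dots,\lceil21m/\sqrt\epsilon\rceil$, compute
$$
\begin{aligned}
\mathbf v_t&=(1-\sigma_t)\mathbf y_{t-1}+\sigma_t\mathbf z_{t-1},\\
z_{t,i}&=z_{t-1,i}\exp\big(\eta_t(g_i(\mathbf v_t)-1)\big),\\
\mathbf y_t&=(1-\tau_t)\mathbf y_{t-1}+\tau_t\mathbf z_t .
\end{aligned}
$$
Whenever $m$ divides $t$, replace $\mathbf y_t$ by $\mathrm{Raise}(\mathbf y_t,m/t)$. The usual accelerated method [2] has $\sigma_t=\tau_t$. Our larger $\sigma_t$ lets a weight safely grow by a factor $D$ in one iteration, which is the source of the $\ln\ln N$ in (1).

## 4. Convergence and Progress

Both analyses need a bound on $G$ along the way. We establish that first, and then treat the two algorithms in turn.

### 4.1. Controlling the gradient

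**Lemma 1** *The start vector satisfies $G(\mathbf y_0)\le2$, $\Delta(\mathbf y_0)\le1$ and $\mathbf y_0\ge N^{-2}\mathbf 1$.*

**Proof:** We use an averaging argument from [7]. Each $g_i$ that is not identically zero is a sum of log-convex functions, and so is log-convex. The EM iterates are probability vectors. Therefore
$$g_i(\mathbf y_0)\le\prod_{j=1}^\ell g_i(\mathbf w_j)^{1/\ell}=(Nw_{\ell+1,i})^{1/\ell}\le2.$$
Jensen's inequality gives $\Delta(\mathbf y_0)\le\ln(\mathbf u\cdot\mathbf g(\mathbf y_0))\le\ln2$. Finally, $\mathbf y_0\ge\mathbf w_1/\ell$. ∎

Raising weights geometrically is familiar from positive linear programming [17]. The round count below uses a trade-off from distributed vertex cover [4].

**Lemma 2** *Let $\theta,\zeta\in(0,1]$, $\mathbf y\ge\zeta\mathbf 1$ and $G(\mathbf y)\le1+14\theta$. After at most*
$$13D+2+\log_D\frac{15}{\theta\zeta}$$
*rounds, $\mathrm{Raise}(\mathbf y,\theta)$ returns $\mathbf y'\ge\mathbf y$ with $G(\mathbf y')\le1+\theta$ and $f(\mathbf y')\le f(\mathbf y)$.*

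**Proof:** The gradient never increases, so an inactive index stays inactive. An index $i$ can survive at most $13D$ rounds in which $g_i$ falls by more than $\theta/D$. If it survives a round, then just before step 3 we have $\delta_i\le y_i\le1/g_i(\mathbf y)<1$. So $\delta_i$ is multiplied at most $1+\log_D(15/(\theta\zeta))$ times. This proves the round count.

In any round,
$$f(\mathbf y+\boldsymbol\delta)-f(\mathbf y)\le-\theta|\boldsymbol\delta|+B(\mathbf y+\boldsymbol\delta,\mathbf y).$$
It suffices to bound the last term by $\theta|\boldsymbol\delta|$. That term is convex in $\boldsymbol\delta$, with partial derivatives
$$q_i(\mathbf y,\boldsymbol\delta)=g_i(\mathbf y)-g_i(\mathbf y+\boldsymbol\delta)=\frac1P\sum_p\frac{x_{p,i}\,(\mathbf x_p\cdot\boldsymbol\delta)}{(\mathbf x_p\cdot\mathbf y)(\mathbf x_p\cdot\mathbf y+\mathbf x_p\cdot\boldsymbol\delta)}.$$
These are non-increasing in $\mathbf y$ and non-decreasing in $\boldsymbol\delta$. They also satisfy $q_i(\mathbf y,D\boldsymbol\delta)\le Dq_i(\mathbf y,\boldsymbol\delta)$.

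For active $i$, let $j(i)$ be the last earlier round in which $\delta_i$ was multiplied, or $0$ if there was none. Let $\boldsymbol\delta^{\le j}$ be the current increment restricted to indices with $j(i)\le j$. Adding these groups one at a time and using convexity gives
$$B(\mathbf y+\boldsymbol\delta,\mathbf y)\le\sum_{i\text{ active}}\delta_i\,q_i(\mathbf y,\boldsymbol\delta^{\le j(i)}).$$

Let $\mathbf y^{(j)}$ and $\boldsymbol\delta^{(j)}$ be the vectors at the start of round $j$. If $j=j(i)\ge1$, then $\boldsymbol\delta^{\le j}\le D\boldsymbol\delta^{(j)}$ and $\mathbf y\ge\mathbf y^{(j)}$. The test in step 3 therefore gives
$$q_i(\mathbf y,\boldsymbol\delta^{\le j})\le Dq_i(\mathbf y^{(j)},\boldsymbol\delta^{(j)})\le\theta.$$
If $j(i)=0$, the same quantity is at most $q_i(\mathbf y^{(1)},\theta\mathbf y^{(1)}/15)\le\theta g_i(\mathbf y^{(1)})/15\le\theta$. ∎

In every use of Lemma 2, both $\theta$ and $\zeta$ will be at least a fixed power of $\epsilon/N$. Since $D^m\ge N/\epsilon$, each call then costs $O(m)$ queries.

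### 4.2. Convergence proof for the subspace algorithm

**Lemma 3** *The subspace update uses $O(n)$ queries. If it reports infeasible, then no probability vector $\mathbf z$ has $A\mathbf z\in\mathcal K$. Otherwise it returns a probability vector $\bar{\mathbf z}$ and a point $\bar{\mathbf s}\in\mathcal K$ with*
$$A\bar{\mathbf z}-\bar{\mathbf s}\perp\mathbf 1,\qquad\|A\bar{\mathbf z}-\bar{\mathbf s}\|\le\frac{10\rho(1+\ln N)}{n^{3/2}}.$$

**Proof:** Every $\mathbf z$ with $A\mathbf z\in\mathcal K$ lies in every $Z_t$, so a report of infeasibility is correct. Suppose that no report is made. By scaling we may take $\rho=1$.

The sets $Z_t$ decrease and the functions $\Phi_t$ increase. The values $\Phi_t(\mathbf z_t)$ are therefore non-decreasing, and they lie in $[0,1+\ln N]=[0,n\alpha]$. Call a round $t<2n$ *quiet* if $\Phi_{t+1}(\mathbf z_{t+1})-\Phi_t(\mathbf z_t)\le\alpha$. At least $n$ rounds are quiet. We show that each quiet round is a hit with $\|\mathbf e_t\|\le10\alpha$.

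Fix a quiet round. Let $\mathbf v$ be a unit vector in $V_{t+1}$ orthogonal to $V_t$, or $\mathbf v=0$ if the spaces coincide. Put $b_i=\langle\mathbf a_i,\mathbf v\rangle\in[-1,1]$. Then $\Phi_{t+1}(\mathbf z)=\Phi_t(\mathbf z)+\sum_iz_ib_i^2$.

We use the Pythagorean inequality of Csiszár [8]. It states that if $\mathbf z^*$ minimizes $d(\cdot\|\mathbf w)$ over a closed convex set $Z$ of probability vectors, where $\mathbf w$ is a positive probability vector, then
$$d(\mathbf z\|\mathbf w)\ge d(\mathbf z\|\mathbf z^*)+d(\mathbf z^*\|\mathbf w)\qquad(\mathbf z\in Z).$$
Up to an additive constant, $\Phi_t$ has the form $d(\cdot\|\mathbf w)$. Since $\mathbf z_{t+1}\in Z_t$, we obtain
$$d(\mathbf z_{t+1}\|\mathbf z_t)+\sum_iz_{t+1,i}b_i^2\le\alpha.\tag{3}$$

Recall that $\sum_i(\sqrt{z_i}-\sqrt{z_{t,i}})^2\le d(\mathbf z\|\mathbf z_t)$. By (3) and the triangle inequality,
$$\Big(\sum_iz_{t,i}b_i^2\Big)^{1/2}\le\Big(\sum_iz_{t+1,i}b_i^2\Big)^{1/2}+\sqrt\alpha\le2\sqrt\alpha.$$
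Now write $z_i-z_{t,i}=(\sqrt{z_i}-\sqrt{z_{t,i}})^2+2\sqrt{z_{t,i}}(\sqrt{z_i}-\sqrt{z_{t,i}})$ and apply the Cauchy–Schwarz inequality. This gives
$$|\langle\mathbf v,A(\mathbf z-\mathbf z_t)\rangle|\le5\alpha\qquad\text{whenever }d(\mathbf z\|\mathbf z_t)\le\alpha.\tag{4}$$

By (3) and (4), the point $A\mathbf z_t+\Pi_{t+1}A(\mathbf z_{t+1}-\mathbf z_t)$ belongs to $\mathcal C_t$. Its projection on $V_{t+1}$ is $\Pi_{t+1}A\mathbf z_{t+1}$, which belongs to $\Pi_{t+1}\mathcal K$. Thus no vector in $V_{t+1}$ strictly separates $\mathcal C_t$ from $\mathcal K$, and the round must be a hit.

In every hit,
$$\mathbf e_t=(I-\Pi_t)A(\mathbf z'_t-\mathbf z_t)-\boldsymbol\nu_t$$
is orthogonal to $V_t$ and lies in $V_{t+1}$. In a quiet round, (4) then gives $\|\mathbf e_t\|=|\langle\mathbf v,\mathbf e_t\rangle|\le10\alpha$.

The residuals of different hits are orthogonal to each other and to $\mathbf 1$. The average of the $n$ smallest thus has norm at most $10\alpha/\sqrt n$. ∎

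**THEOREM 1** *For $0<r\le1$ and $0<\epsilon\le1$, the subspace algorithm has error at most $\epsilon$. Its number of queries is*
$$O\!\left(\Big(\frac{\ln^2N}{r\epsilon}\Big)^{1/3}+\ln N+m\ln\frac2\epsilon\right).$$

**Proof:** We show that $G(\mathbf y)\le2$ and $\Delta(\mathbf y)\le\Gamma$ hold between phases. Lemma 1 gives this initially.

Since $\mathbf y\cdot\mathbf g(\mathbf y)=1$, we have $|\mathbf y|\ge1/2$. Hence $a_{p,i}\le2/r$, and
$$\|\mathbf a_i\|^2\le(2/r)\,g_i(\mathbf y)\le\rho^2,$$
as Lemma 3 requires. For each probability vector $\mathbf z$,
$$h(A\mathbf z)=f(\mathbf y)-f((\mathbf y+\mathbf z)/2).$$
Convexity gives $h(A\mathbf u)\ge\Delta(\mathbf y)/2$. A report of infeasibility therefore implies $\Delta(\mathbf y)<\Gamma/2$, and the invariant is preserved.

Otherwise put $\mathbf y'=(\mathbf y+\bar{\mathbf z})/2$, $\mathbf s=A\bar{\mathbf z}$ and $\gamma=h(\mathbf s)=f(\mathbf y)-f(\mathbf y')$. Let $c_p=\frac1{1+s_p}-\frac12$. The function $h$ is concave and $\mathbf s-\bar{\mathbf s}\perp\mathbf 1$. Lemma 3 and (2) thus give
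$$\gamma\ge h(\bar{\mathbf s})+\langle\mathbf c,\mathbf s-\bar{\mathbf s}\rangle\ge\Gamma/4-\|\mathbf c\|\sqrt{\Gamma/450}.\tag{5}$$

To bound $\|\mathbf c\|$, note that for $\lambda>0$,
$$\ln\frac{1+\lambda}2-\frac12\ln\lambda=-\frac12\ln\Big(1-\Big(\frac{\lambda-1}{\lambda+1}\Big)^2\Big)\ge\frac12\Big(\frac{\lambda-1}{\lambda+1}\Big)^2.$$
Apply this with $\lambda=(\mathbf x_p\cdot\mathbf y')/(\mathbf x_p\cdot\mathbf y)=(1+s_p)/2$. Since $s_p\ge0$, we have $|\lambda-1|/(\lambda+1)=|s_p-1|/(s_p+3)\ge\frac23|c_p|$. Averaging over $p$,
$$\frac29\|\mathbf c\|^2\le\frac{f(\mathbf y)+f(\mathbf y')}2-f\Big(\frac{\mathbf y+\mathbf y'}2\Big)\le\Gamma-\frac\gamma2.$$
Substituting into (5) yields
$$\gamma\ge\frac\Gamma4-\frac1{10}\sqrt{\Gamma(\Gamma-\gamma/2)}\ge\frac\Gamma4-\frac1{10}\Big(\Gamma-\frac\gamma4\Big).$$
So $\gamma\ge\Gamma/8$, and $\Delta(\mathbf y')\le7\Gamma/8$. Also $G(\mathbf y')\le4$. By Lemma 2, the call to Raise restores $G\le2$ without increasing $f$.

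There are $O(\ln(2/\epsilon))$ phases, and a phase at most halves any component of $\mathbf y$. The components thus stay above a fixed power of $\epsilon/N$, and each call to Raise costs $O(m)$ queries. Up to rounding, the values of $n$ in (2) form a geometric sequence, whose sum is $O((\ln^2N/(r\epsilon))^{1/3})$. ∎

### 4.3. Convergence proof for the momentum algorithm

When $r=0$, the curvature of $f$ is unbounded. The next lemma replaces the usual smoothness assumption. Its first term on the right is a quantity that the standard analysis of acceleration discards.

**Lemma 4** *Let $0<\tau\le\sigma\le1/2$, and let $\mathbf y,\mathbf z,\mathbf z'$ be positive vectors with $\mathbf z'\le(\sigma/\tau)\mathbf z$. Put $\mathbf v=(1-\sigma)\mathbf y+\sigma\mathbf z$ and $\mathbf y'=(1-\tau)\mathbf y+\tau\mathbf z'$. Then*
$$B(\mathbf y',\mathbf v)\le(1-\tau)B(\mathbf y,\mathbf v)+12\,\tau\sigma\,G(\mathbf y)\,d(\mathbf z'\|\mathbf z).$$

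**Proof:** Fix a row, and put
$$R=\frac{\mathbf x_p\cdot\mathbf z}{\mathbf x_p\cdot\mathbf y},\qquad R'=\frac{\mathbf x_p\cdot\mathbf z'}{\mathbf x_p\cdot\mathbf y},\qquad V=1-\sigma+\sigma R,\qquad Y=1-\tau+\tau R'.$$
We claim that
$$\psi(Y/V)\le(1-\tau)\psi(1/V)+12\tau\sigma\,d(R'\|R).\tag{6}$$
By the log-sum inequality, the average of $d(R'\|R)$ over the rows is at most $\sum_ig_i(\mathbf y)\,d(z'_i\|z_i)$. So (6) implies the lemma.

Suppose first that $R'\le2R$. Put $a=R'/R-1\in[-1,1]$ and $s=\sigma R/V\in(0,1)$. The power series of $\psi$ about $1$ gives $\psi(1+sa)\le a^2\psi(1-s)$. Since $1-s=(1-\sigma)/V$,
$$\psi(1-s)-(1-\sigma)\psi(1/V)=\sigma\ln V-\sigma-\ln(1-\sigma)\le\sigma^2(R-1)+\sigma^2=\sigma^2R.$$
We also have $Y/V=(1-\tau/\sigma)/V+(\tau/\sigma)(1+sa)$. Convexity of $\psi$ now gives
$$\psi(Y/V)\le(1-\tau)\psi(1/V)+\tau\sigma Ra^2.\tag{7}$$
In this range $d(R'\|R)\ge Ra^2/4$, so (6) holds.

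Now suppose that $R'>2R$. As a function of $R'$, the left side of (6) has derivative $\tau(Y-V)/(YV)$. This is at most $4\tau\sigma$ on $[R,(\sigma/\tau)R]$, because there $Y-V\le\sigma$ and $Y,V\ge1/2$. Integrating from $R$, where (7) applies with $a=0$, gives
$$\psi(Y/V)\le(1-\tau)\psi(1/V)+4\tau\sigma(R'-R).$$
By convexity, $d(R'\|R)\ge(2\ln2-1)(R'-R)\ge(R'-R)/3$. This proves (6). ∎

**THEOREM 2** *For every $r\ge0$ and $0<\epsilon\le1$, the momentum algorithm has error at most $\epsilon$. It uses*
$$O\!\left(\ln N+\frac1{\sqrt\epsilon}\cdot\frac{\ln(N/\epsilon)}{\ln\ln(N/\epsilon)}\right)$$
*queries, with $O(N+P)$ further operations per query.*

**Proof:** We first show by induction that $G(\mathbf y_s)\le1+m/s$ at every multiple $s$ of $m$. Lemma 1 covers $s=m$. Assume the bound at $s$, and put $\theta=m/s\le1$. For $s\le t\le s+m$, before the next call to Raise,
$$\mathbf y_t\ge\frac{s(s+1)}{t(t+1)}\,\mathbf y_s\ge\frac{\mathbf y_s}{(1+\theta)^2}.$$
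Hence $G(\mathbf y_t)\le(1+\theta)^3\le1+7\theta\le8$. Since $m/(s+m)\ge\theta/2$, Lemma 2 applies to the next call and completes the induction.

For $s<t\le s+m$ we have $\sigma_t\le2\theta/D\le\theta/2$. Thus $G(\mathbf v_t)\le(1+\theta)^4\le1+15\theta$. Since $\eta_t\le2\beta s$, every exponent in the update of $\mathbf z$ is at most $30\beta m\le\ln D$. Therefore $\mathbf z_t\le D\mathbf z_{t-1}$, and Lemma 4 applies. Moreover,
$$12\,\sigma_t\eta_t\,G(\mathbf y_{t-1})\le192D\beta\le1.\tag{8}$$

Let $\ell_t$ be the tangent affine function of $f$ at $\mathbf v_t$. Before any call to Raise at time $t$,
$$f(\mathbf y_t)=(1-\tau_t)\big(f(\mathbf y_{t-1})-B(\mathbf y_{t-1},\mathbf v_t)\big)+\tau_t\ell_t(\mathbf z_t)+B(\mathbf y_t,\mathbf v_t).$$
The update of $\mathbf z$ gives the identity
$$\eta_t\big(\ell_t(\mathbf z_t)-\ell_t(\mathbf u)\big)=d(\mathbf u\|\mathbf z_{t-1})-d(\mathbf u\|\mathbf z_t)-d(\mathbf z_t\|\mathbf z_{t-1}).$$
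Combining these with $\ell_t(\mathbf u)\le f(\mathbf u)$, Lemma 4 and (8), we get
$$\Delta(\mathbf y_t)\le(1-\tau_t)\Delta(\mathbf y_{t-1})+\frac{\tau_t}{\eta_t}\big(d(\mathbf u\|\mathbf z_{t-1})-d(\mathbf u\|\mathbf z_t)\big).$$
Raise does not increase the left side.

Multiply by $\eta_t/\tau_t=\beta t(t+1)/2$ and sum up to $n=\lceil21m/\sqrt\epsilon\rceil$. The sum telescopes. Since $\Delta(\mathbf y_m)\le1$ and $d(\mathbf u\|\mathbf z_m)\le\ln N\le m\ln D$,
$$\Delta(\mathbf y_n)\le\frac{m(m+1)+2(\ln N)/\beta}{n^2}\le\frac{402m^2}{n^2}\le\epsilon.$$

Throughout the run, $\mathbf y_t\ge(m/n)^2N^{-2}\mathbf 1$ and $\theta\ge m/n$. Each of the at most $n/m$ calls to Raise thus costs $O(m)$ queries. The total, including the start vector, is $O(\ln N+n)$. ∎

## 5. Lower Bounds

We now construct data on which no deterministic algorithm does much better. The letters $D$, $n$, $\mathbf e_t$ and $\mathbf q_t$ are defined afresh in this section. We read $1/r$ as $\infty$ when $r=0$.

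**THEOREM 3** *There is a constant $c>0$ such that the following holds for all sufficiently large $N$. Let $0\le r\le1/2$ and $2\ln N\le T\le N^{1/3}$, and put*
$$H=\min\{1/r,\,T\},\qquad\Lambda=\frac{\ln N}{\ln\big(2+H(\ln N)/T\big)}.$$
*Every deterministic algorithm making at most $T$ queries has error at least $cH\Lambda^2/T^3$ on some input with positive entries and $P=O(HT)$ rows.*

The theorem follows by tuning the parameters of the next lemma.

**Lemma 5** *Let $J,K,D,k$ be positive integers such that $J$ divides $K$, $2\le D\le k$, and $N\ge5K^2kD^k$. For every deterministic algorithm making fewer than $Kk$ queries, there is a matrix with $4KkDJ$ rows and entries in $[1,JD]$ on which its error is at least*
$$\frac{JD}{43200\,K^3k}.$$

**Proof:** We hide one good column in each of $K$ pools, at the bottom of $k$ nested fractional sets. Each query reveals one more set. The last set is chosen after the algorithm has answered, and a telescoping sum turns that fact into a loss of likelihood.

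We repeatedly use a basic fact, familiar from [5]. At a vertex of a box intersected with $\nu$ linear equations, at most $\nu$ coordinates lie strictly between their bounds.

*The construction.* Put $n=Kk$ and $Q=2nD$. Split the columns into pools $1,\dots,K$, each of size at least $5nD^k$. Take $J$ groups of $2Q$ rows, indexed modulo $J$. For a row $p$ in group $a$ and a column $i$ in pool $b$, set
$$Y_{p,i}=3\,[a\equiv b]+[a\equiv b+1]+1/K,$$
where brackets denote indicators.

Let $\mathbf c_{b,0}$ be the indicator vector of pool $b$, and put $\mathbf e_0=\frac{1-1/D}{K}\mathbf 1$. We also maintain a vector $\mathbf S\in\mathbb R^P$, initially zero.

Let $(\mathbf w_t,\boldsymbol\pi_t)$ be the $t$th query. Treat the algorithm's output $\hat{\mathbf w}$ as one more query $(\hat{\mathbf w},0)$, and pad with zero queries up to $n$. On receiving query $t=(b-1)k+j$, where $1\le j\le k$, make two choices.

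*Columns.* Let $F_{b,j-1}$ be the set of coordinates at which $\mathbf c_{b,j-1}$ equals $1$. Consider the polytope of vectors $\mathbf c$ with $0\le\mathbf c\le\mathbf c_{b,j-1}$ such that $\mathbf c-\mathbf c_{b,j-1}/D$ is orthogonal to $\mathbf w_1,\dots,\mathbf w_t$ and to the indicator of $F_{b,j-1}$. It contains $\mathbf c_{b,j-1}/D$. Let $\mathbf c_{b,j}$ be a vertex, and put
$$\mathbf e_t=\mathbf c_{b,j}-\mathbf c_{b,j-1}/D,\qquad\mathbf q_t=\mathbf e_{t-1}-\mathbf e_t.$$

*Rows.* Put $D_t=2$ if $j=1$, and $D_t=D$ otherwise. Let $I_t$ consist of the $Q$ rows of group $b$ on which $\mathbf S$ is smallest. Consider the polytope of vectors supported on $I_t$, with entries in $[-1,D_t-1]$, that are orthogonal to
$$\mathbf 1,\quad\boldsymbol\pi_1,\dots,\boldsymbol\pi_t,\quad\boldsymbol\xi_1,\dots,\boldsymbol\xi_{t-1}.$$
It contains $0$. Let $\boldsymbol\xi_t$ be a vertex. It is nonzero by (10) below. Add $\boldsymbol\xi_t/\|\boldsymbol\xi_t\|^2$ to $\mathbf S$.

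Answer the query using the matrix
$$X_t=\mathbf 1\mathbf 1^\top+\frac J{10}\Big(Y+\sum_{s\le t}\boldsymbol\xi_s\mathbf q_s^\top\Big).$$
The hard input is $X=X_n$. For $s>t$, we have $\mathbf q_s\perp\mathbf w_t$ and $\boldsymbol\xi_s\perp\boldsymbol\pi_t$. All answers therefore agree with $X$.

*The entries.* Put $\mathbf l_j=\mathbf c_{b,j-1}-\mathbf c_{b,j}\ge0$, so that $\sum_j\mathbf l_j\le\mathbf c_{b,0}$. For $j\ge2$ we have $\mathbf q_t=\mathbf l_j-\mathbf l_{j-1}/D$. A column in pool $b$ receives four kinds of contribution from $\sum_t\boldsymbol\xi_t\mathbf q_t^\top$.

- Steps $j\ge2$ of pool $b$ contribute a total in $[-2,D]$, on group $b$.
- The term $-\mathbf e_t$ in the first step of pool $b$ contributes a number in $[-1,1]$, on group $b$.
- The term $\mathbf e_{t-1}$ in the first step of pool $b+1$, if $b<K$, contributes a number in $[-1,1]$, on group $b+1$.
- The term $\mathbf e_0$ contributes a number in $[-1/K,1/K]$.

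The matrix $Y$ covers all the negative contributions. The entries of $Y+\sum_t\boldsymbol\xi_t\mathbf q_t^\top$ thus lie in $[0,D+8]\subseteq[0,5D]$. Those of $X$ lie in $[1,1+JD/2]\subseteq[1,JD]$.

*A good mixture.* The coordinates of $\mathbf c_{b,j}$ on $F_{b,j-1}$ sum to $|F_{b,j-1}|/D$, and at most $n+1$ of them are fractional. Hence $|F_{b,j}|\ge|F_{b,j-1}|/D-(n+1)$, and
$$|F_{b,k}|\ge5n-2(n+1)\ge1.$$
Let $\mathbf u^*$ put weight $1/K$ on one column of each $F_{b,k}$. Then $\mathbf e_t\cdot\mathbf u^*=(1-1/D)/K$ for all $t\ge0$, so every $\mathbf q_t$ is orthogonal to $\mathbf u^*$. Since $J$ divides $K$,
$$X\mathbf u^*=M\mathbf 1,\qquad M=1+\frac J{10}\Big(\frac4J+\frac1K\Big)\le\frac32.$$
Every column of $X$ also has average $M$, because $\boldsymbol\xi_t\perp\mathbf 1$. So $\mathbf v=X\hat{\mathbf w}/M$ has average $1$, and the algorithm's error is at least
$$L(\mathbf u^*)-L(\hat{\mathbf w})=\frac1P\sum_p\psi(v_p).\tag{9}$$

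*The size of $\mathbf S$.* At most $2n$ coordinates of $\boldsymbol\xi_t$ on $I_t$ lie strictly between their bounds, and the coordinates sum to zero. Therefore
$$Q(D_t-1)-\sum_p\xi_{t,p}^2=\sum_{p\in I_t}(\xi_{t,p}+1)(D_t-1-\xi_{t,p})\le\frac{nD_t^2}2\le\frac{QD_t}4.$$
Since $D_t-1\ge D_t/2$ and $P=2QJ$,
$$\|\boldsymbol\xi_t\|^2\ge\frac{D_t}{8J}.\tag{10}$$
The sum of $\|\boldsymbol\xi_t\|^{-2}$ over the steps of one pool is thus at most $8J(1/2+k/D)\le12Jk/D$.

Put $W=12JKk/D$. Each group serves $K/J$ pools, and the $\boldsymbol\xi_t$ are orthogonal. So at all times the mean of $S_p^2$ over any one group is at most $W$. In particular, $\|\mathbf S\|^2\le W$.

A row chosen for $I_t$ is in the lower half of its group, so it has $S_p\le\sqrt{2W}$ when chosen. By (10), the step adds at most $8J$ to it. Since $W\ge12J$, the final vector satisfies
$$S_p\le\sqrt{2W}+8J\le2W\qquad\text{for all }p.$$

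*The error.* The vector $Y\hat{\mathbf w}$ is constant on each group, and so is orthogonal to every $\boldsymbol\xi_t$. Also $\mathbf e_n\cdot\hat{\mathbf w}=0$. Consequently
$$\omega:=\langle\mathbf S,\mathbf v-\mathbf 1\rangle=\frac J{10M}\sum_{t=1}^n\mathbf q_t\cdot\hat{\mathbf w}=\frac J{10M}\,\mathbf e_0\cdot\hat{\mathbf w}=\frac{J(1-1/D)}{10MK}.$$
Thus $J/(30K)\le\omega\le1/10$.

For $v>0$ and $\phi\le1/2$, minimizing over $v$ gives
$$\psi(v)-\phi(v-1)\ge\phi+\ln(1-\phi)\ge-\phi^2.$$
Apply this in row $p$ with $\phi=\omega S_p/(2W)\le1/10$. The quantity (9) is then at least
$$\frac{\omega^2}{2W}-\frac{\omega^2\|\mathbf S\|^2}{4W^2}\ge\frac{\omega^2}{4W}\ge\frac{JD}{43200\,K^3k}.\qquad∎$$

**Proof of Theorem 3:** Set
$$k=\lfloor\Lambda/10\rfloor,\qquad K_0=\lceil(T+1)/k\rceil,\qquad J=\min\{K_0,\lfloor H/2\rfloor\},\qquad D=\lfloor H/J\rfloor.$$
Let $K$ be the least multiple of $J$ that is at least $K_0$. For large $N$ we have $3\le k\le\ln N$. It follows that
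$$T<Kk\le2(T+k)\le3T,\qquad D\ge2,\qquad H/2\le JD\le H.$$

If $J=K_0$, then $D\le Hk/T$. Otherwise $D\le3$. In either case $D\le k$ and $D\le(2+H(\ln N)/T)^2$, so $D^k\le N^{1/5}$. For large $N$, this gives
$$5K^2kD^k\le45T^2N^{1/5}\le N.$$
Lemma 5 applies. Its matrix is a legal input because $JD\le1/r$. The error is at least a constant times $JDk^2/(Kk)^3$, which is $\Omega(H\Lambda^2/T^3)$. ∎

We can now compare the upper and lower bounds.

**THEOREM 4** *There is a constant $C_0$ such that (1) holds whenever $0\le r\le1/2$ and $C_0\ln N\le T\le N^{1/3}$. Under the same conditions, if $1/T<r<(\ln N)/T$, then*
$$\Omega\!\left(\frac{\ln^2N}{rT^3(\ln\ln N)^2}\right)\le E(N,T,r)\le O\!\left(\frac{\ln^2N}{rT^3}\right).$$

**Proof:** A large $C_0$ forces $N$ to be large, so Theorem 3 applies. If $r\ge(\ln N)/T$, then $H=1/r$ and $\Lambda=\Theta(\ln N)$. If $r\le1/T$, then $H=T$ and $\Lambda=\Theta(\ln N/\ln\ln N)$. In between, $H=1/r$ and $\Lambda=\Omega(\ln N/\ln\ln N)$. This proves the lower bounds.

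For the upper bounds, let $\epsilon$ be a large constant times the claimed rate. If $\epsilon>1$, the start vector suffices. Otherwise $\epsilon\ge T^{-3}\ge1/N$, so $m=O(\ln N/\ln\ln N)$. The terms $\ln N$ and $m\ln(2/\epsilon)=O(m\ln T)$ are then an arbitrarily small fraction of $T$ when $C_0$ is large. Theorem 1 gives the rate $\ln^2N/(rT^3)$ within $T$ queries, and Theorem 2 gives the other rate. ∎

## 6. Applications and future research

In the range covered by Theorem 4, the guarantee $r^{-1}\sqrt{\ln N/(2T)}$ of [11] can be replaced by $O(\ln^2N/(rT^3))$. When $(\ln N)/T\le r\le1/2$, no deterministic choice of distance function, learning rates, momentum or Hessian–vector products improves this by more than a constant factor for the same number of queries. The results apply equally to computing the best constant-rebalanced portfolio in hindsight, where $r$ bounds the ratio of the worst to the best price relative in a period.

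Several questions remain open.

- The factor $(\ln\ln N)^2$ for $1/T<r<(\ln N)/T$ is not resolved.
- Our adversary needs a deterministic algorithm and a number of columns that is large compared with $T^2$. Randomized algorithms and smaller $N$ may have different rates.
- The subspace algorithm stores a growing model of $X$ and solves convex programs over it. It would be useful to reach the cubic rate with iterations as cheap as those of EM.
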